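# Kraus Density and the Sharp Sample Threshold of Partial Trace Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial trace regression learns a completely positive map from $p\times p$ to $q\times q$ matrices out of input–output pairs. We find how many noiseless Gaussian examples this takes, map by map and with the exact leading constant. The answer depends on an invariant that we call the *Kraus density* $\rho$: the largest number of independent Kraus operators, per dimension, that fit into a subspace of the output space. For real inputs, complete positivity alone determines the map from $(3+\varepsilon)p\rho$ examples and fails to do so from $(3-\varepsilon)p\rho$. When the Kraus rank is known, local identifiability begins at $p\rho$. Both thresholds double for complex Hermitian inputs. No incoherence or conditioning is assumed, and $\rho$ may take any value that is not within a polylogarithmic factor of its two extremes.

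## 1. Introduction

**Trace regression model.** In trace regression one observes scalars $y_i=\mathrm{tr}(B_*X_i)$. When $B_*$ is positive semidefinite and of low rank, the positivity constraint can replace a rank penalty (Slawski et al., 2015; Kabanava et al., 2016). For Gaussian $X_i$, convex recovery of such a real $p\times p$ matrix of rank $r\ll p$ has a sharp threshold at about $3pr$ examples (Oymak & Hassibi, 2010; Chandrasekaran et al., 2012; Amelunxen et al., 2014). The proofs use the rotation invariance of the measurements. The recent sharp thresholds for ellipsoid fitting dispense with this invariance, but still concern independent scalar measurements (Misiakiewicz & Wen, 2026; Koehler & Sohn, 2026).

**Partial trace regression model.** Kadri et al. (2020) replaced the scalar response by a $q\times q$ matrix $Y_i=\Phi(X_i)$, with $\Phi$ completely positive. They fit a Kraus decomposition by solving
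$$\min_{A_1,\dots,A_{\hat r}}\ \sum_{i=1}^n\Big\|Y_i-\sum_{j=1}^{\hat r}A_jX_iA_j^*\Big\|_F^2. \tag{1}$$
Their distribution-free bound becomes informative when $n\gg pq\hat r$, and it presents $\hat r$ as a regularization parameter.

Each example reveals $q^2$ numbers, so a parameter count suggests that about $pr/q$ examples could suffice for Kraus rank $r$. However, these $q^2$ measurements all come from one random matrix, and the count is wrong for some maps by a factor of order $q$.

In quantum information, the corresponding question asks how many input states determine a channel. Three well-chosen states suffice for unitary channels (Goerz et al., 2014) and for qubit channels of Kraus rank two, while channels of full rank need $p^2$ (Kuklina et al., 2026). For general rank, Gutoski & Johnston (2014) and Kliesch et al. (2019) count scalar measurements, each of which may use a new input.

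**Contributions.**

i) We introduce the Kraus density $\rho$, which equals $r/q$ for generic maps in the range we consider and can be as large as $r$.

ii) We prove that recovery by complete positivity alone has a sharp phase transition at $3p\rho$ real examples, or $6p\rho$ complex Hermitian ones (Theorem 4). Above it, every global minimizer of (1) gives the true map, for every $\hat r\ge r$.

iii) We prove that local identifiability at known Kraus rank has a sharp transition at one third of this number (Theorem 5).

iv) We deduce that about $6r$ random states determine a generic quantum channel of Kraus rank $r$ on $\mathbb C^p$, for $r$ ranging from polylogarithmic to nearly full rank (Corollary 6).

## 2. Sample Thresholds for Partial Trace Regression

This section sets up the model, defines the Kraus density and states the results. All proofs are in the Supplementary Material.

### 2.1 Notations and Block Matrices

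**Notations.** The field $\mathbb F$ is $\mathbb R$ (with $\beta=1$) or $\mathbb C$ (with $\beta=2$), and $\mathbb M_p$ is the space of $p\times p$ matrices over $\mathbb F$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

**Block matrices.** Bold letters denote elements of $\mathbb M_p(\mathbb M_q)=\mathbb M_p\otimes\mathbb M_q$. For $X\in\mathbb M_p$ we put
$$\mathbf M[X]=\sum_{a,b}X_{ab}\mathbf M_{ba},\qquad\text{so that}\qquad \mathrm{tr}\big((X\otimes Z)\mathbf M\big)=\mathrm{tr}\big(Z\,\mathbf M[X]\big).$$
Given an orthogonal projection $\mathbf P$, we write $\mathbf M_\perp=(I-\mathbf P)\mathbf M(I-\mathbf P)$.

**Choi matrices.** A linear map $\Phi:\mathbb M_p\to\mathbb M_q$ is completely positive if $\Phi(X)=\sum_jA_jXA_j^*$. Equivalently, its Choi matrix $\mathbf J$, with blocks $\mathbf J_{ab}=\Phi(e_ae_b^*)$, is positive semidefinite. The *Kraus space* is $\mathcal K=\mathrm{span}(A_j)$, and its dimension $r$ is the Kraus rank. Identifying $A$ with $\sum_ae_a\otimes Ae_a$ makes $\mathcal K$ the range of $\mathbf J$.

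### 2.2 Model

**Definition 1** (Gaussian sample). The sample consists of $n$ pairs $(X_i,\Phi(X_i))$ with $X_i=\mu I+G_i$, where $\mu\ge\sqrt p$ is fixed and the $G_i$ are independent. In the *real model*, $G_i$ has independent $N(0,1)$ entries. In the *complex model*, $G_i$ is a GUE matrix with entries of variance one.

The sample *determines* $\Phi$ if no other completely positive map fits it. It *identifies $\Phi$ locally* if $\Psi\mapsto(\Psi(X_i))_i$ is injective on a neighborhood of $\Phi$ among completely positive maps of Kraus rank $r$.

The nonzero mean is needed because centered inputs are typically all orthogonal to some nonzero positive semidefinite matrix. In the complex model with $\mu=3\sqrt p$, the inputs are positive definite with high probability. Since $\Phi(X^\top)=\mathbf J[X]$ and transposition preserves the law of the inputs, we take the responses to be $\mathbf J[X_i]$.

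### 2.3 Kraus Density, Scaling

**Definition 2** (Kraus density). For a subspace $U\subseteq\mathbb F^q$, let $\mathcal K_U=\{A\in\mathcal K:\mathrm{range}(A)\subseteq U\}$. The Kraus density of $\Phi\ne0$ is
$$\rho(\Phi)=\max_{U\ne0}\frac{\dim\mathcal K_U}{\dim U}.$$

It satisfies $r/q\le\rho(\Phi)\le r$ and $1\le p\rho(\Phi)\le p^2$. Replacing $\Phi$ by $g\Phi(\cdot)g^*$, with $g$ invertible, changes neither the density nor the two properties in Definition 1. This freedom lets us avoid any incoherence assumption. Call $\mathbf R$ *$\rho$-flat* if $0\preceq\mathbf R\preceq I$ and $\mathbf R[I]\preceq\rho I$.

**Lemma 1.** *Let $\rho=\rho(\Phi)$.*

*(a) If $U$ is a maximizer of smallest dimension in Definition 2, then for some $g\in GL(U)$ the orthogonal projection $\mathbf P$ onto $g\mathcal K_U$ satisfies $\mathbf P[I]=\rho I_U$.*

*(b) For every $\rho'>\rho$ there is $g\in GL_q$ such that the orthogonal projection onto $g\mathcal K$ is $\rho'$-flat.*

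This lemma is a form of operator scaling (King, 1994; Gurvits, 2004), and $\rho$ is an extreme Harder–Narasimhan slope of a Kronecker quiver representation. Derksen & Makam (2021) used the same stability theory to obtain sample thresholds for matrix normal models.

### 2.4 Thresholds

Throughout, $\varepsilon\in(0,1)$ is fixed and we work under the condition
$$\log^C(3pq)\ \le\ p\rho\ \le\ \frac{p^2}{\log^C(3pq)}, \tag{H}$$
where $C$ is sufficiently large in terms of $\varepsilon$ alone. Constants in $O(\cdot)$ depend only on $\varepsilon$. The symbol $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in everything but $\varepsilon$. Note that (H) forces $p\ge\log^C(3pq)$.

For centered matrices $G_1,\dots,G_n$, set
$$N=2n/\beta,\qquad \gamma=p\rho/N.$$

**Lemma 2** (Certificate). *Assume (H) and $\gamma\le(1-\varepsilon)/2$. Fix a $\rho$-flat orthogonal projection $\mathbf P$ and a $\rho$-flat matrix $\mathbf R$. With probability at least $1-(pq)^{-5}$, every Hermitian $\mathbf D$ with $\mathbf D[G_i]=0$ for all $i$ satisfies*
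$$|\mathrm{tr}(\mathbf R\mathbf D)|\le(2+o(1))\sqrt{\frac{\gamma}{1-2\gamma}}\ \|\mathbf D_\perp\|_1+(pq)^{-4}\|\mathbf D\|_1 .$$

The first coefficient crosses $1$ at $\gamma=1/6$. The next lemma shows that this value cannot be improved.

**Lemma 3** (Perturbation). *Assume (H) and $\frac1{6(1-\varepsilon)}\le\gamma\le\frac14$. Let $u\le q$, and let $\mathbf P\in\mathbb M_p(\mathbb M_u)$ be an orthogonal projection with $\mathbf P[I]=\rho I$. With probability at least $1-1/(pq)$, there is a Hermitian $\mathbf D$ such that $\mathbf D[I]=0$, $\mathbf D[G_i]=0$ for all $i$, and $\mathbf D_\perp$ is positive definite on $\ker\mathbf P$.*

The three lemmas give the main result.

**Theorem 4** (Recovery threshold). *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Let $\Phi:\mathbb M_p\to\mathbb M_q$ be any completely positive map whose Kraus density $\rho$ satisfies (H). Then, with probability at least $1-1/(pq)$:*

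*(a) if $n\ge(1+\varepsilon)\,3\beta p\rho$, the sample determines $\Phi$;*

*(b) if $n\le(1-\varepsilon)\,3\beta p\rho$, it does not.*

**Theorem 5** (Identifiability threshold). *Under the same hypotheses, with probability at least $1-1/(pq)$:*

*(a) if $n\ge(1+\varepsilon)\beta p\rho$, the sample identifies $\Phi$ locally;*

*(b) if $n\le(1-\varepsilon)\beta p\rho$, it does not.*

Above the threshold of Theorem 4, $\Phi$ is the only solution of a semidefinite feasibility problem with no tuning parameter, so the Kraus rank in (1) is not needed as a regularizer. By Theorem 5, a method that is given the rank and need only succeed in a neighborhood of $\Phi$ saves at most a factor of three. For $q=1$ we have $\rho=r$, which gives back the threshold $3pr$ of trace regression.

**Remark 1** (Methods). The certificate is a variant of the golfing scheme of Gross (2011). That scheme spends fresh samples at every round. Ours reuses the whole sample and uses Wick products in place of independence. Expanding a certificate and bounding it by moments goes back to Candès & Tao (2010), and Candès & Recht (2013) showed that an explicit certificate reaches the constant $3$ for unstructured Gaussian measurements. Our bound on a single pairing builds on Haagerup & Thorbjørnsen (1999) and Buchholz (2001).

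**Remark 2** (Small density). The proofs of parts (a) use $\rho$ only as an upper bound on the density. A map whose density lies below the range (H) is therefore determined by polylogarithmically many examples.

### 2.5 Application to Generic Maps and Quantum Channels

**Corollary 6.** *Suppose that $\rho=r/q$ satisfies (H). For almost every choice of $r$ Kraus operators, $\rho(\Phi)=r/q$, so the recovery threshold is $3\beta pr/q$. In particular, when $p=q$, a generic quantum channel of Kraus rank $r$ is determined among all channels, with high probability, by its outputs on $\lceil6(1+\varepsilon)r\rceil$ random states.*

The rank alone does not predict the threshold. For $p=q$ and $r\le p/\log^C(3pq)$, replace one of the generic Kraus operators by a rank-one matrix. Then $\rho\ge1$, and the threshold rises from $3\beta r$ to at least $3\beta p$.

## 3. Conclusion

The Kraus density gives the sample size of noiseless Gaussian partial trace regression to leading order, for every map in the range (H). We have not treated noise, real symmetric inputs, the constants at the two ends of the range, or the convergence of gradient methods on (1). Theorem 5 concerns local identifiability only, and the competing map in Theorem 4(b) need not preserve the trace.

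---

# Supplementary Material

We begin with four standard facts.

**(F1)** (Janson, 1997, Ch. 3.) A product of Wick monomials $:\!y_1\cdots y_k\!:$ in centered jointly Gaussian variables equals a sum over the partial matchings that have no pair inside one monomial. Matched pairs are *contracted*, that is, replaced by $\mathbb E[yy']$, and the other variables are Wick ordered. The expectation keeps only the perfect matchings. We write $x\diamond{}$ for the linear operation that sends $:\!y_1\cdots y_k\!:$ to $:\!xy_1\cdots y_k\!:$.

**(F2)** (Davidson & Szarek, 2001.) We have $\|G_i\|\le3\sqrt p$ except with probability $2e^{-cp}$. A GOE or GUE matrix $\Gamma$ with off-diagonal variance one satisfies $(\mathbb E\|\Gamma\|^{2m})^{1/2m}\le(2+o(1))\sqrt p+O(\sqrt m)$. A $d\times n$ standard Gaussian matrix has smallest singular value at least $\sqrt d-\sqrt n-t$, except with probability $e^{-t^2/2}$.

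**(F3)** (Amelunxen et al., 2014, Theorem I.) A uniformly random subspace of $\mathbb R^d$ of codimension at most $d/4$ meets a given self-dual cone nontrivially, except with probability $4e^{-cd}$.

**(F4)** (Mohar & Thomassen, 2001.) For a connected ribbon graph, let $\chi$ be the number of vertices, minus edges, plus boundary components. Then $\chi\le2$, and $\chi$ does not decrease on passing to a connected subgraph. With one vertex, $\chi=2$ exactly when the edges are untwisted and noncrossing.

We use the parameters
$$m=\lceil\log^2(3pq)\rceil,\qquad\kappa=\max(\rho,1/\rho),\qquad\eta=\sqrt{\kappa/p}.$$
Under (H), $\eta^am^b=o(1)$ for all fixed $a,b>0$. When $\gamma\le1$, we also have $N^{-1/2}\le\eta$.

## A. Proof of Lemma 1

(a) Let $u=\dim U$, and let the columns of $V$ be an orthonormal basis of $\mathcal K_U\subseteq\mathbb F^p\otimes U$. Consider
$$h(S)=\log\det\big(V^*(I\otimes S)V\big)$$
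on positive definite matrices $S$ on $U$ of determinant one. We show that $h$ attains its minimum.

Take a sequence of such matrices, with eigenvalues $s_1\ge\dots\ge s_u$ and $s_1/s_u\to\infty$. Pass to a subsequence along which the eigenbases converge, say to $f_1,\dots,f_u$, and put $U_j=\mathrm{span}(f_{j+1},\dots,f_u)$. The rows $(e_a\otimes f_i)^*V$ with $i\le j$ have rank
$$d_1+\dots+d_j:=\rho u-\dim\mathcal K_{U_j}.$$
By minimality of $U$, this exceeds $\rho j$ for $0<j<u$.

Choose a basis of rows containing $d_j$ rows associated with $f_j$, for each $j$. The corresponding minor stays away from zero along the sequence. The Cauchy–Binet formula and $\sum_j\log s_j=0$ give, for a constant $c_0$,
$$h(S)+c_0\ \ge\ \sum_jd_j\log s_j=\sum_{j<u}(d_1+\dots+d_j-\rho j)\log\frac{s_j}{s_{j+1}}\ \longrightarrow\ \infty.$$

So a minimizer $S=g^*g$ exists. Differentiating $h(g^*e^{tT}g)$ at $t=0$ gives $\mathrm{tr}(T\,\mathbf P[I])=0$ for every traceless Hermitian $T$. Thus $\mathbf P[I]$ is scalar, and its trace is $\rho u$.

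(b) We prove the strict inequality $\mathbf P[I]\prec\rho'I$ by induction on $q$, the case $\mathcal K=0$ being trivial. Take $U$ and $g$ from (a). If $U=\mathbb F^q$ we are done. Otherwise let $\mathcal K'$ be the image of $\mathcal K$ under projection of the output onto $U^\perp$. For $U'\subseteq U^\perp$,
$$\dim\mathcal K'_{U'}=\dim\mathcal K_{U\oplus U'}-\rho u\le\rho\dim U'.$$
By induction there is a suitable $g'$ for $\mathcal K'$. As $t\to\infty$, the space $(g\oplus tg')\mathcal K$ converges to $g\mathcal K_U\oplus g'\mathcal K'$. The limit satisfies the strict inequality, so the inequality also holds for large $t$. ∎

## B. Bounds on Pairings

**Labels.** In the complex model the labels are $1,\dots,n$, with $\bar i=i$. In the real model they are $\pm1,\dots,\pm n$, with $\bar i=-i$ and $G_{-i}=G_i^\top$. In both cases there are $N$ labels, $G_{\bar i}=G_i^*$, and
$$\mathbb E\,(G_i)_{ab}(G_j)_{cd}=\delta_{j\bar i}\,\delta_{ad}\delta_{bc}+1_{\{\beta=1\}}\,\delta_{ij}\,\delta_{ac}\delta_{bd}. \tag{2}$$
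We call the first term *plain* and the second *twisted*.

In a product of blocks $\mathbf R^1_{a_1b_1}\cdots\mathbf R^h_{a_hb_h}$, call $a_1,b_1,\dots,a_h,b_h$ the *slots*, in this order. The $a_t$ are row slots and the $b_t$ are column slots.

**Lemma 7.** *Let $\mathbf R^1,\dots,\mathbf R^h$ be $\rho$-flat. Match the slots into $h$ strands, identify the two indices of each strand, and sum the product over all indices. Give a strand the sign $+1$ if it joins a row slot to a later column slot, $-1$ if it joins a column slot to a later row slot, and $0$ otherwise. Then the sum has norm at most $\prod_{\rm strands}\rho^{(1+{\rm sign})/2}$.*

**Proof.** For each matrix write $\mathbf R_{ab}=V_aV_b^*$, where the $V_a$ are the block rows of $\mathbf R^{1/2}$. Then $\sum_aV_a^*V_a\preceq I$ and $\sum_aV_aV_a^*\preceq\rho I$.

Read the product from left to right, keeping a tensor factor $\mathbb F^p$ for each strand that has been opened and not yet closed. Up to identity factors and permutations of factors, the sum is a product of $2h$ operators. An opening slot contributes the block row formed by its matrices, $(V_a)_a$ or $(V_b^*)_b$, and a closing slot contributes the block column. The norm is at most $\sqrt\rho$ for an opening row slot or a closing column slot, and at most $1$ in the other two cases. ∎

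**Diagrams.** A *diagram* is a sum, over labels and indices, of a product of:

- one factor $\mathrm{tr}(\mathbf R^1_{a_1b_1}\cdots\mathbf R^h_{a_hb_h})$, with $\rho$-flat matrices whose blocks have order at most $q$;
- *arcs* $(G_i)_{ba}$ or $(G_iG_j)_{ba}$, where $b$ is a column slot and $a$ is a row slot, each slot being used by exactly one arc;
- *traces* $\mathrm{tr}(G_{i_1}\cdots G_{i_k})$.

Each occurrence of $G$ is a *letter*. The letters are matched into *links*, and the two letters of a link carry the summed labels $i$ and $\bar i$. The *budget* of the diagram is the product of $\sqrt N$ per link, $\sqrt\rho$ per one-letter arc, $\sqrt{p\rho}$ per two-letter arc, and $\sqrt p$ per letter in a trace.

A *pairing* is a perfect matching of the letters, with each pair declared plain or twisted. Its *value* is obtained by replacing each pair with the corresponding term of (2).

Links and pairs form alternating *cycles*. Pairs also connect arcs and traces into *clusters*. Each cluster is a ribbon graph whose edges are its pairs and whose vertices are its arcs and traces. Here an arc is closed into a cyclic word by one marked corner.

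A cluster is *rigid* if it consists of two one-letter arcs. It is also rigid if it consists of two two-letter arcs joined either by plain pairs in reverse order or by twisted pairs in the same order. A cluster is *separated* if the product of blocks can be cut so that each arc of the cluster has both slots on one side, and both sides are used.

**Lemma 8.** *Suppose that no link is a pair and that no two-letter arc is a plain pair. Then the absolute value of the pairing is at most $q$ times the budget times the following factors:*

1. *$\eta^{d-2}$ for each cycle with $d$ links;*
2. *$p^{\chi-v}$ for each cluster with $v$ traces and no arc;*
3. *$p^{\chi-2}\eta^d$ for each cluster with $d\ge1$ arcs and at least one trace;*
4. *for each cluster with $d$ arcs and no trace, $1$ if it is rigid and $\eta^{d/3}$ if not.*

*In item 4 we assume that $d=1$ or that the cluster is separated. If instead its leftmost slot is a column slot, item 4 holds with an extra factor $\max(1,1/\rho)$.*

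**Proof.** The value is a sum over labels times a sum over indices. A cycle contributes at most $N$ to the former, against a budget $N^{d/2}$ with $d\ge2$. This gives item 1.

The identifications of indices follow the boundaries of the ribbon graphs. Consider a cluster with $d$ arcs, $v$ traces and $\ell$ letters. Let $f$ count its boundary components without a marked corner, and let $f'$ count the others, so that
$$\chi=d+v-\ell/2+f+f'.$$
The unmarked components contribute $p^f$. The marked ones are cut by the marked corners into $d$ strands, whose signs have sum $\Sigma$, say. The budget of the cluster is $p^{\ell/2}(\rho/p)^{d/2}$. Applying Lemma 7, and paying $q$ for the trace of the blocks, we find that the cluster contributes its budget times
$$p^{\chi-v-f'-d/2}\,\rho^{\Sigma/2}\ \le\ p^{\chi-v-f'}\eta^d. \tag{3}$$
This gives items 2 and 3. It also gives item 4, unless $\chi=2$ and $f'=1$.

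In that remaining case $d\ge2$, since $d=1$ would be a two-letter arc forming a plain pair. If $d=2$, the cluster is rigid. Indeed, for two-letter arcs we get $f=1$, so both pairs identify the two middle indices, which gives exactly the two rigid patterns. The left side of (3) is at most $\eta^{d-2}$ whenever $|\Sigma|\le d-2$, and $d-2\ge d/3$ for $d\ge3$. It remains to bound $\Sigma$.

The cluster has equally many row and column slots, so the number of strands of sign $0$ is even. If it is positive, then $|\Sigma|\le d-2$. If it is zero, use $f'=1$: the arcs and strands form a single cycle, which can be oriented so that every strand runs from its column slot to its row slot. In a separated cluster this cycle crosses the cut in both directions, so both signs occur and $|\Sigma|\le d-2$.

If we only know that the leftmost slot is a column slot, its strand has sign $-1$. Then $-d\le\Sigma\le d-2$, and $\rho^{\Sigma/2}\le\kappa^{(d-2)/2}\max(1,1/\rho)$. ∎

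A *defect* is a link whose cycle has more than two links, or an arc whose cluster is not rigid. By Lemma 8, every defect gains a factor $\eta^{1/3}$.

**Chains.** A *chain of length $k$* is built from $N^{-1}\sum_iG_{\bar i}\otimes\mathbf R[G_i]$ in $k$ steps. Each step multiplies the current matrix by $\mathbf P$ on the left, on the right, or on both sides. It then replaces the result $\mathbf M$ by $N^{-1}\sum_iG_{\bar i}\otimes\mathbf M[G_i]$. The three kinds of step act through the identities
$$\begin{aligned}\big(\mathbf P(X\otimes Z)\big)[Y]&=\mathbf P[XY]\,Z,\qquad\big((X\otimes Z)\mathbf P\big)[Y]=Z\,\mathbf P[YX],\\ \big(\mathbf P(X\otimes Z)\mathbf P\big)[Y]&=\sum_{a,b,c,d}X_{bc}Y_{da}\,\mathbf P_{ab}Z\,\mathbf P_{cd}.\end{aligned} \tag{4}$$

Number the letters $1,\dots,2k+2$ in order of creation, $G_i$ before $G_{\bar i}$. The links are $(2t-1,2t)$, and letter $1$ is a one-letter arc. Letters $2t$ and $2t+1$ form one arc if step $t$ is one-sided, and two arcs otherwise. Letter $2k+2$ is the *outer letter*.

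Count $\sqrt p$ for the outer letter and include the coefficient $N^{-k-1}$. Then a chain with only one-sided steps has budget $\gamma^{(k+1)/2}$. We set
$$w_k=2^{k/2}\gamma^{(k+1)/2}.$$

**Propagation.** Consider a pairing of nonzero value. If two letters form a link or an arc that is not a defect, then their partners also form a link or an arc, respectively. The two pairs have the same twist; for links, this is because $i\ne\bar i$ in the real model.

In particular, take two chains with only one-sided steps and no defects, whose outer letters are paired. They must be *matched*: they have the same length, letters with equal numbers are paired, and all these pairs have the same twist. If the pairs are plain, left steps of one chain face right steps of the other.

## C. Proof of Lemma 2

**Construction.** Write $\mathbf M[G_i]^\diamond=\sum_{a,b}(G_i)_{ab}\diamond\mathbf M_{ba}$. Starting from $\mathbf R_0=\mathbf R$, define Hermitian matrices
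$$\mathbf H_k=\frac1N\sum_iG_{\bar i}\otimes\mathbf R_k[G_i]^\diamond-\mathbf R_k,\qquad\mathbf R_{k+1}=-\mathbf P\mathbf H_k-\mathbf H_k\mathbf P+\mathbf P\mathbf H_k\mathbf P.$$
The product with $G_{\bar i}$ is an ordinary product. Hence $\mathrm{tr}((\mathbf R_k+\mathbf H_k)\mathbf D)=0$ for every $\mathbf D$ as in the lemma. Since $\mathbf H_k=(\mathbf H_k)_\perp-\mathbf R_{k+1}$, summing over $k<m$ gives
$$\mathrm{tr}(\mathbf R\mathbf D)=\mathrm{tr}(\mathbf R_m\mathbf D)-\mathrm{tr}\Big(\mathbf D_\perp\sum_{k<m}\mathbf H_k\Big). \tag{5}$$

For a nonempty set $S\subseteq\{0,\dots,m-1\}$, put $\sigma^2=\sum_{k\in S}w_k^2$. We claim that
$$\mathbb E\,\mathrm{tr}\Big(\sum_{k\in S}\mathbf H_k\Big)^{2m}\le2pq\,\big((2+o(1))\sigma\big)^{2m}. \tag{6}$$
Granting this, use Markov's inequality and $(pq)^{1/m}=1+o(1)$. With probability at least $1-(pq)^{-5}$,
$$\Big\|\sum_{k<m}\mathbf H_k\Big\|\le(2+o(1))\sqrt{\frac\gamma{1-2\gamma}},\qquad\|\mathbf R_m\|\le2\|\mathbf H_{m-1}\|\le6w_{m-1}\le(pq)^{-4}.$$
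With (5), this proves the lemma. We now prove (6).

**Expansion.** By (F1), the new outer letter in $\mathbf H_k$ is either left uncontracted or contracted with an earlier uncontracted letter. Contracting it with the other letter of its link gives exactly $\mathbf R_k$, which has been subtracted.

By induction, $\mathbf H_k$ is a sum, with signs, of chains of length $k$ in which some pairs are contracted and the other letters are Wick ordered. Each such chain occurs once, and its contractions obey the following rule:
$$\text{the larger letter of each contracted pair is even, and no link is contracted.} \tag{7}$$

The left side of (6) is thus a sum over $2m$ chains and a pairing $\pi$ whose pairs inside each chain obey (7). The outer letters form the only trace. Let $\pi_0$ be the set of pairs that join two outer letters, viewed as a one-vertex ribbon graph.

**Value of a term.** By (7), no link or arc is a pair, so Lemma 8 applies. A cluster without a trace that meets two chains is separated, because the blocks of each chain are consecutive.

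If such a cluster lies inside one chain, its largest letter is even by (7), say $2t$. Letter $2t+1$ is not in the cluster, so step $t$ is two-sided. The leftmost slot of the cluster is then the column slot $b$ in the second line of (4). We charge the extra factor $\max(1,1/\rho)$ to step $t$. No step is charged twice.

The two arcs of a two-sided step have budget $\rho$. Even after the charge, the step costs only $\max(\rho,1)=\eta\sqrt{p\rho}$, which is $\eta$ times the cost of a one-sided step. We therefore count two-sided steps as additional defects. By Lemma 8 and (F4), a term with $D$ defects and lengths $k_1,\dots,k_{2m}$ has absolute value at most
$$pq\cdot p^{\chi(\pi_0)-2}\,\eta^{D/3}\prod_j\gamma^{(k_j+1)/2}. \tag{8}$$

**Counting terms.** Call a chain *clean* if $\pi_0$ pairs it with another chain and neither has a defect. Call it *dirty* otherwise. Clean chains come in matched couples.

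An outer letter that is not covered by $\pi_0$ is paired into a defective arc, so there are at most $2D$ of these. At most $2D$ further chains are dirty, for a total of at most $4D$.

There are at most $M=4m^2$ letters. A nonzero term with $D$ defects is specified by the following choices.

1. *The dirty chains, and which of them $\pi_0$ covers.* There are at most $(4m+1)^{4D}$ choices.

2. *The pairing $\pi_0$.* If it covers $2j$ given letters, Wick's formula and (F2) give
$$\sum_{\pi_0}p^{\chi(\pi_0)-2}=p^{-j-1}\,\mathbb E\,\mathrm{tr}\,\Gamma^{2j}\le(2+o(1))^{2m}.$$

3. *The lengths.* We choose one for each clean couple and one for each dirty chain.

4. *The positions of the defects.* There are at most $(2M)^D$ choices.

5. *The rest of $\pi$.* Cutting the dirty chains at their defects leaves at most $5D$ intervals of letters. By propagation, the partner and twist of one letter determine those of its whole interval. This gives at most $(2M)^{5D}$ choices.

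6. *The side of each one-sided step.* Given $\pi$, the side of one arc in a rigid cluster determines the side of the other. This gives at most $2^{D+\sum_jk_j/2}$ choices.

The last factor turns the product in (8) into $2^D\prod_jw_{k_j}$. Summing over lengths gives $\sigma^2$ for each clean couple. For each dirty chain it gives $\sum_{k\in S}w_k\le K\sigma$, where $K=(1-\sqrt{1-\varepsilon})^{-1}$. The left side of (6) is therefore at most
$$pq\,\big((2+o(1))\sigma\big)^{2m}\sum_{D\ge0}\Big(2K^4(4m+1)^4(2M)^6\eta^{1/3}\Big)^D.$$
The ratio of this geometric series is $o(1)$, which proves (6). ∎

## D. Proof of Lemma 3

We build a matrix $\mathbf T$ with $\mathbf T_\perp=0$ and a positive definite matrix $\mathbf F$ that nearly agree on the $G_i$, with $\mathbf F[I]\prec\mathbf T[I]$. We then correct $\mathbf F-\mathbf T$ so that the constraints hold exactly.

For a family $Z=(Z_i)$, let $\mathcal C(Z)$ be the matrix with blocks $N^{-1}\sum_i(G_{\bar i})_{ab}\diamond Z_i$. It is Hermitian when $Z_{\bar i}=Z_i^*$, which holds for all the families defined below.

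**Step 1: the matrix $\mathbf T$.** Put
$$Z_i^0=\mathbf P[G_i],\qquad\mathbf W_k=\mathcal C(Z^k),\qquad Z_i^{k+1}=(\mathbf P\mathbf W_k+\mathbf W_k\mathbf P)[G_i]^\diamond.$$
Thus $\mathbf W_k$ is the sum of the $2^k$ Wick ordered chains of length $k$ that have $\mathbf R=\mathbf P$ and only one-sided steps.

In the ordinary product $(\mathbf P\mathbf W_k+\mathbf W_k\mathbf P)[G_i]$, leaving $G_i$ uncontracted gives $Z_i^{k+1}$. Its plain contraction with the outer letter gives $2\gamma Z_i^k$, by (4) and $\mathbf P[I]=\rho I$. We call all other contractions *error terms*.

Fix $k_0=O(1)$ with $2^{-k_0}\le\varepsilon/3$, and set
$$\mathbf T=\mathbf P-\sum_{k<k_0}(-1)^k(\mathbf P\mathbf W_k+\mathbf W_k\mathbf P).$$
Then $\mathbf T_\perp=0$. Apart from error terms, $\mathbf T[G_i]$ equals
$$Z_i=\sum_{k\le k_0}z_kZ_i^k,\qquad z_k=(-1)^k(1-2\gamma)\ \ (k<k_0),\qquad z_{k_0}=(-1)^{k_0}.$$
We also regard the terms of $\mathbf T[I]-\rho I$ as error terms.

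Let $\mathbf W=\mathcal C(Z)$ and $s^2=\sum_kz_k^2w_k^2$. Then $s^2\ge1/24$, and
$$\frac{s^2}{\gamma^2}\le\frac{1-2\gamma+2^{-k_0}}{\gamma}\le4-4\varepsilon,\qquad\text{so}\qquad\frac s\gamma\le2-\varepsilon. \tag{9}$$

**Step 2: the matrix $\mathbf F$.** Let $\nu$ be the semicircle law on $[-2,2]$. Its moment $\nu_j$ counts the noncrossing pairings of $j$ points. Choose a polynomial $\varphi$, depending only on $\varepsilon$, with
$$\inf_{\mathbb R}\varphi>0,\qquad\int x\varphi\,d\nu=1,\qquad\int\varphi\,d\nu\le\frac1{2-\varepsilon/2}.$$
A multiple of $1+(x+2)^{2h}$ with $h$ large will do. Set
$$\mathbf F=\frac{Ns}{p^2}\,\varphi(\mathbf W/s)\ \succeq\ c_\varepsilon\frac N{p^2}\,I,\qquad c_\varepsilon>0. \tag{10}$$

Expand $\mathbf W^j[G_i]$ and $\mathbf W^j[I]$ by (F1). The outer letters of the $j$ chains form a trace, which in the first case also contains $G_i$. Call a term *planar* if the letters of this trace are all contracted with one another by plain noncrossing pairs. A planar trace with $2e$ letters contributes $p^{e+1}$. Call a planar term *main* if any two chains whose outer letters are paired are matched. All other terms are error terms.

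The main terms can be evaluated exactly. The blocks of two neighboring matched chains are nested, so we can sum from the innermost blocks outward, using
$$\sum_{a,b}\mathbf P_{ba}\mathbf P_{ab}=\mathbf P[I]=\rho I.$$
Each couple of two-letter arcs gives $p\rho$, the couple of one-letter arcs gives $\rho$, and each cycle gives $N$. Apart from the trace, two chains of length $k$ thus give the scalar $\gamma^{k+1}/p$. Summing over the chains in $\mathbf W$ gives $s^2/p$.

Removing neighboring couples one at a time, we find that the main terms of $\mathbf W^j[G_i]$ sum to $\nu_{j+1}(p^2/N)s^{j-1}Z_i$, and those of $\mathbf W^j[I]$ to $\nu_j\,p\,s^jI$. Hence the main terms of $\mathbf F[G_i]$ sum to $Z_i$. By (9), those of $\mathbf F[I]$ sum to
$$\rho\,\frac s\gamma\Big(\int\varphi\,d\nu\Big)I\ \preceq\ (1-\varepsilon/4)\rho I. \tag{11}$$

**Step 3: the errors.** Define
$$Q_i^0=(\mathbf T-\mathbf F)[G_i],\qquad Q_i^{t+1}=Q_i^t-\frac N{p^2}\,\mathcal C(Q^t)[G_i].$$
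The family $Q^0$ consists of $O(1)$ error terms. Each iteration creates a trace $\mathrm{tr}(G_iG_{\bar j})$ with coefficient $p^{-2}$. The plain contraction of its two letters cancels $Q^t_i$. The remaining terms of the expansion (F1) make up $Q_i^{t+1}$.

Say that a term $M$ has *size* $w$ if, for every $h\ge1$, each pairing in $\mathbb E\,\mathrm{tr}(MM^*)^h$ has absolute value at most $pq\,w^{2h}$, coefficients included. We claim:

- **(A)** every term of $\mathcal C(Q^t)$ has size $O(\eta^{1/3})(3\eta)^t$;
- **(B)** every error term of $\mathbf T[I]$ or $\mathbf F[I]$ has size $O(\rho\eta^{1/3})$.

Two letters in the same copy of $M$ are paired only if they are already contracted in $M$. Every link lies inside a Wick ordered chain or is created by $\mathcal C$, so no link is a pair. The only plain contraction of a two-letter arc was extracted in Step 1. Every arc has both slots on one block, so clusters with at least two arcs are separated. Lemma 8 therefore applies.

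A cluster can exceed its budget only if it is a single trace with $\chi=2$, and then by a factor $p$. For the trace formed by the outer letters of the copies, this factor is absorbed in $pq$. The only other such traces are those of planar terms. We now go through the cases of (A), starting with $t=0$.

*Error terms of $\mathbf T[G_i]$.* Applying $\mathcal C$ gives a chain of budget at most $1$ with exactly one contraction. It involves the letter $G_i$ of the last arc, which has two letters. If both letters of this arc are contracted together, the arc is a cluster by itself. If $G_i$ is contracted into another arc, rigidity would require a second contraction. In either case the arc is a defect, in every copy. The size is $O(\eta^{1/3})$.

*Nonplanar terms of $\mathbf F[G_i]$.* The coefficient is $O(N/p^2)$, the chains have budget at most $1$, the letter $G_i$ contributes $\sqrt p$, and $\mathcal C$ contributes $\sqrt{p/N}$. The size is $O(\sqrt N/p)$. Since $N\le6p\rho$, we have $\sqrt N/p\le3\eta$.

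*Planar error terms of $\mathbf F[G_i]$.* The budget is again $O(\sqrt N/p)$, and the trace gives an extra factor $p$. The letter $G_i$ is contracted with the outer letter of some chain. In the sum over labels, delete these two letters and fuse their links into one. The fused link is not a pair, because it joins the letter created by $\mathcal C$ to an older letter. Item 1 of Lemma 8 thus applies with one link fewer per copy, which saves $\sqrt N$. So far the size is $O(1)$.

Since the term is not main, two of its chains have paired outer letters and are not matched. By propagation, one of them has a defect, in every copy. The size is $O(\eta^{1/3})$.

*Iteration.* Each iteration adds one link, one two-letter trace that is not a plain pair, and a coefficient $p^{-2}$. This multiplies the budget by $\sqrt N/p\le3\eta$. It never contracts two older letters with each other, so the arguments above remain valid. This proves (A).

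For (B), an error term of $\mathbf T[I]$ is a chain whose outer letter has become a one-letter arc. Its budget is at most $\sqrt{\rho/p}\le\rho\eta$. A nonplanar term of $\mathbf F[I]$ has size $O(N/p^2)=O(\rho/p)$. A planar error term has a defect, so its size is $O(\eta^{1/3}N/p)=O(\rho\eta^{1/3})$.

**Step 4: norm bounds.** The terms of $\mathcal C(Q^t)$ have at most $\ell=2t+O(1)$ letters, and there are $O((2\ell+1)^t)$ of them. A moment of order $2h$ of one term has at most $(4h\ell)^{h\ell}$ pairings. For $t\le m$, claim (A) and the triangle inequality give
$$\big(\mathbb E\|\mathcal C(Q^t)\|^{2m}\big)^{1/2m}\le O(1)\,(2\ell+1)^t(4m\ell)^{\ell/2}\eta^{1/3}(3\eta)^t\le\eta^{1/4}2^{-t}.$$
The same computation applies to (B). By Markov's inequality and (11), with probability $1-O((pq)^{-2})$,
$$\sum_{t<m}\|\mathcal C(Q^t)\|=o(1),\qquad(\mathbf F-\mathbf T)[I]\preceq-(\varepsilon/4-o(1))\rho I. \tag{12}$$

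We also need $Q^m$ itself to be small. For a single term $Q$, consider the pairings in $\mathbb E\,\mathrm{tr}(\mathcal C(Q)\mathcal C(Q)^*)$ in which the two outer letters form a plain pair. They sum to $(p/N)^2\,\mathbb E\sum_i\|Q_i\|_F^2$. The same count with $h=1$ therefore gives
$$\Big(\mathbb E\sum_i\|Q^m_i\|_F^2\Big)^{1/2}\le\sqrt{pq}\,(N/p)\,2^{-m}.$$
Hence $\sum_i\|Q_i^m\|_F^2\le(pq)^{-6}$, except with probability $(pq)^{-2}$.

**Step 5: exact correction.** Since $N=o(p^2)$, (F2) shows that the Gram matrix of the $N$ matrices $G_i$ dominates the identity, except with probability $O(e^{-cp^2})$. In the real model, apply (F2) separately to the symmetric and antisymmetric parts.

The solution $\mathbf E$ of $\mathbf E[G_i]=Q_i^m$ of least Frobenius norm then has norm at most $(pq)^{-3}$. It is Hermitian, because $\mathbf E^*$ solves the same equations. Put
$$\mathbf D_0=\mathbf F-\mathbf T+\frac N{p^2}\sum_{t<m}\mathcal C(Q^t)+\mathbf E.$$
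By telescoping, $\mathbf D_0[G_i]=0$ for all $i$.

The last two summands have norm $o(N/p^2)$. By (10) and $\mathbf T_\perp=0$, the matrix $(\mathbf D_0)_\perp$ is positive definite on $\ker\mathbf P$. The same summands change $\mathbf D_0[I]$ by $o(N/p)=o(\rho)$, so $\mathbf D_0[I]\preceq0$ by (12).

Finally, by (F3), except with probability $4e^{-cp^2}$ there is $\Omega\succeq0$ of trace one with $\mathrm{tr}(\Omega G_i)=0$ for all $i$. The matrix $\mathbf D=\mathbf D_0-\Omega\otimes\mathbf D_0[I]$ has all the required properties. ∎

## E. Proofs of Theorems 4 and 5

**Common part of (a).** Put $\rho'=(1+\varepsilon/4)\rho$, which satisfies (H) with $C/2$ in place of $C$. By Lemma 1(b), we may assume that the projection $\mathbf P$ onto $\mathcal K$ is $\rho'$-flat.

Recombine the examples by an orthogonal $n\times n$ matrix whose first row is constant. This produces $n-1$ independent centered inputs and one further input $\mu\sqrt n\,I+G_0$, independent of them. For the centered inputs and $\rho'$, the parameter $\gamma$ is bounded away from $1/6$ from below in Theorem 4(a), and from $1/2$ in Theorem 5(a). The margins depend only on $\varepsilon$.

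Apply Lemma 2 to the matrices $\mathbf R=vv^*/p$, which are $\rho'$-flat. Let $v$ range over the vectors $e_a$, $(e_a+e_b)/\sqrt2$ and, in the complex model, $(e_a+\mathrm ie_b)/\sqrt2$ of $\mathbb F^{pq}$, with $a<b$. There are at most $(pq)^2$ of them. Every entry of a Hermitian $\mathbf D$ has modulus at most $3\max_v|v^*\mathbf Dv|$.

So, with probability at least $1-(pq)^{-3}$, every Hermitian $\mathbf D$ that vanishes on the inputs satisfies
$$\|\mathbf D\|_1\le3(pq)^3\big(O(1)\|\mathbf D_\perp\|_1+(pq)^{-4}\|\mathbf D\|_1\big).$$
Absorbing the last term gives
$$\|\mathbf D\|_1\le O((pq)^3)\,\|\mathbf D_\perp\|_1. \tag{13}$$

**Theorem 5(a).** The tangent space at $\mathbf J$ to the manifold of positive semidefinite matrices of rank $r$ is $\{\mathbf D:\mathbf D_\perp=0\}$. By (13), the data map is an immersion at $\mathbf J$, hence injective nearby.

**Theorem 4(a).** Let $S$ be the Hermitian part of $I+G_0/(\mu\sqrt n)$. By (F2), $\xi=\|S-I\|\le3/\sqrt n=o(1)$, except with probability $2e^{-cp}$. Condition on $G_0$, and put
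$$\mathbf S=S\otimes I,\qquad\mathbf R'=\mathbf S(\mathbf P\mathbf S\mathbf P)^{+}\mathbf S,$$
where ${}^+$ denotes the pseudoinverse. The Schur complement $\mathbf S-\mathbf R'$ vanishes on $\mathcal K$ and dominates $(1-\xi)(I-\mathbf P)$.

Moreover, $\mathbf R'\preceq(1-\xi)^{-1}\mathbf S\mathbf P\mathbf S$ and $(\mathbf S\mathbf P\mathbf S)[I]=\mathbf P[S^2]$. Hence $(1-\xi)(1+\xi)^{-2}\mathbf R'$ is $\rho'$-flat, and we may apply Lemma 2 to it as well.

Suppose that $\mathbf J+\mathbf D\succeq0$ fits the sample. Then $\mathbf D_\perp\succeq0$ and $\mathbf D[S]=0$. Lemma 2 and (13) give
$$0=\mathrm{tr}(\mathbf S\mathbf D)=\mathrm{tr}\big((\mathbf S-\mathbf R')\mathbf D\big)+\mathrm{tr}(\mathbf R'\mathbf D)\ge\Big(1-2\sqrt{\tfrac\gamma{1-2\gamma}}-o(1)\Big)\mathrm{tr}\,\mathbf D_\perp.$$
The bracket is positive, so $\mathbf D_\perp=0$. Then $\mathbf D=0$ by (13).

**Theorem 4(b).** We may assume $\varepsilon\le1/4$. Adding examples can only help, so we may take $n=\lfloor(1-\varepsilon)3\beta p\rho\rfloor$. Then $\gamma$ lies in the range of Lemma 3.

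By Lemma 1(a), we may assume that the projection $\mathbf P$ onto $\mathcal K_U$ satisfies $\mathbf P[I]=\rho I_U$. Take $\mathbf D$ from Lemma 3, acting on $\mathbb F^p\otimes U$ and extended by zero. It is nonzero, because $\rho<p$ makes the kernel of $\mathbf P$ in $\mathbb F^p\otimes U$ nontrivial.

By the Schur complement criterion, $\mathbf P+t\mathbf D\succeq0$ for small $t>0$. Also $\mathbf J\succeq c\mathbf P$ for some $c>0$. So $\mathbf J+ct\mathbf D$ is the Choi matrix of a different completely positive map, and it fits every input $\mu I+G_i$.

**Theorem 5(b).** Take a maximizer $U$ in Definition 2, with $u=\dim U$ and $r'=\rho u$. After a unitary mixing of a minimal Kraus decomposition, its first $r'$ operators span $\mathcal K_U$. Their contribution to $\mathbf J$ is a positive semidefinite matrix of rank $r'$ on $\mathbb F^p\otimes U$.

Vary this contribution within the manifold of such matrices, whose real dimension is at least
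$$\beta\big(pur'-r'^2/2\big)=\beta p\rho\,u^2\big(1-\rho/(2p)\big)>nu^2.$$
Small variations keep the total Kraus rank equal to $r$, while the responses vary in a real affine space of dimension $nu^2$. By invariance of domain, the data map is not injective on any neighborhood of $\Phi$. ∎

## F. Proof of Corollary 6

Put $\rho=r/q$, and fix integers $0<u<q$ and $r'$ with $\rho u<r'\le\min(r,pu)$. Consider the $r$-dimensional spaces $\mathcal K$ such that $\dim\mathcal K_U\ge r'$ for some $U$ of dimension $u$. They form a set of dimension at most
$$u(q-u)+r'(pu-r')+(r-r')(pq-r)$$
over $\mathbb F$. Its codimension in the Grassmannian is therefore at least
$$r'\big(p(q-u)-(r-r')\big)-u(q-u)\ >\ u(q-u)\big(\rho(p-\rho)-1\big)\ \ge\ 0,$$
where the last inequality follows from (H). Thus almost every $\mathcal K$ has density $r/q$, and Theorem 4 applies.

The normalization $A_j\mapsto A_j(\sum_kA_k^*A_k)^{-1/2}$ makes the map trace preserving and leaves its density unchanged. For the statement on channels, take $\mu=3\sqrt p$ in the complex model and divide each input by its trace. ∎
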